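# Global optimization of hierarchical programs via polynomial right-hand sides: well-posedness suffices outside a set of infinite codimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Restriction of the right-hand side certifies solutions of generalized semi-infinite programs because, in that class, constant shifts dominate all other small perturbations. We prove a counterpart for every program whose feasible set is given by a first-order formula in finitely many smooth functions on compact boxes. This includes multilevel programs, pessimistic followers and coupling equations. At each instance outside a set of infinite codimension, every small smooth perturbation has exactly the same effect on the optimal value as some polynomial shift of proportional size and bounded degree. The constants depend on the instance. The resulting algorithm computes bounds that are valid for all smooth data. Outside a set of infinite codimension, it terminates for every tolerance if and only if the optimal value is continuous at the given data, and it then needs $O(\log(1/\varepsilon))$ iterations. No algorithm based on approximations of the data can achieve this without an exceptional set. The method uses quantifier elimination and is not proposed as a practical solver.

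**Keywords** GSIP · Multilevel programming · Well-posedness · Infinite codimension · Global optimization

## 1 Introduction

Design under uncertainty and leader–follower models lead to constraints that contain quantifiers. A basic case is the generalized semi-infinite program (GSIP). Mitsos and Tsoukalas [1], building on [2,3], proposed to solve it globally by combining discretization with a restriction of the right-hand side. Their lower bounding procedure needs a modification identified by Harwood [4]. Their two structural assumptions say precisely that the optimal value is continuous with respect to the data (see the Appendix). Thus every *well-posed* GSIP can be solved with a certificate, however degenerate it is.

The conclusions of [1] ask for one algorithm that also covers related problem classes. Several such classes now share a software library [5], but their guarantees differ. The bilevel methods of [6,7] allow an error in lower-level optimality, which can move the solution a long way [8]. The treatment of coupling equations in [9] requires their solutions to be unique. General smooth bilevel programs can be extremely irregular [10].

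The obstacle to an extension is a loss of monotonicity. In a GSIP, each constraint function has a direction in which shifting it shrinks the feasible set. A follower's objective or a coupling equation has no such direction, and constant shifts no longer capture all perturbations.

Two lines of work address general quantified constraints. Franek, Ratschan and Zgliczynski [11] decide, within a restricted fragment, all sentences that are stable under uniform perturbations. They also show that this is impossible for the full language. For the full language, the results known to us assume generic data. Grigoriev [12] proves o-minimality for generic smooth functions, and Miller [13] proves decidability for generic computable quasianalytic ones. These theorems do not cover degenerate instances, or compare stability under different kinds of perturbation.

The aim here is to recover the principle of [1], that well-posedness suffices, for the full language. Theorem 1 shows that *polynomial* right-hand sides reproduce all small smooth perturbations, outside a set of infinite codimension. Degeneracies that occur unavoidably in families with finitely many parameters are therefore allowed. Theorem 2 turns this into an algorithm. Outside a set of infinite codimension, its limiting bounds are the best obtainable from approximations of the data.

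Several ideas are borrowed. Exceptional sets of infinite codimension and finite-dimensional unfoldings come from the singularity theory of Tougeron and Mather; see [14]. Polynomial probes come from [15]. Interpolation at colliding nodes is due to Grigoriev and Yakovenko [16]. The basic sets used below, and the extremum argument in Lemma 2, adapt constructions in [12]. The midpoint test is that of Ferrante and Rackoff [17]. The new steps are to eliminate quantifiers along sets of degenerate data of any finite codimension, and then to eliminate closure in function space (Lemma 3).

Section 2 contains the results and proofs. Section 3 discusses the computations. Section 4 gives examples that delimit the results, and Section 5 concludes.

## 2 Algorithm

### 2.1 Definitions and assumptions

Let $I=[0,1]$. The *data* are a finite tuple $f$ of functions $f_i:I^{n_i}\to\mathbb R$, with $1\le n_i\le n$. Let $\mathcal F^k$ be the space of $C^k$ data. Its norm $\|f\|_k$ is the largest absolute value of a partial derivative of order at most $k$. The space $\mathcal F^\infty$ carries the topology defined by all these norms.

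Let $P_d$ be the space of polynomial data of degree less than $d$ in each variable, with $P_0=\{0\}$. For $p\in P_d$, let $|p|$ be its largest absolute coefficient.

An *atom* is an equation or inequality between polynomials with rational coefficients. Their arguments are variables and terms $f_i(u_1,\dots,u_{n_i})$, where the $u_l$ are variables. *Formulas* are built from atoms with Boolean connectives and quantifiers over $I$. A *sentence* has no free variables. A formula $\varphi$ with free variables $x\in I^m$, $m\ge1$, defines the program

$$v(f)=\inf\{x_1:\ x\in M(f)\},\qquad M(f)=\{x:\ \varphi(f,x)\}.\tag{HP}$$

We put $v(f)=2$ if $M(f)$ is empty.

With the objective scaled into $(0,1)$, a GSIP is given by the following formula in $(t,x)$:

$$f^U(x)\le t\ \wedge\ \forall y\,\big[g^L(x,y)\le0\Rightarrow g^U(x,y)\le0\big].$$

If a follower's feasible set is described by a formula, so is its set of global minimizers. Hence (HP) includes any number of optimistic or pessimistic levels, with exact optimality at each. Equations and bounded integer variables are also allowed. A function that occurs several times is perturbed identically in all its occurrences.

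**Assumption 1** The data lie in $\mathcal F^\infty$. Given $k$ and a rational $\delta>0$, an oracle returns polynomial data $g$ with rational coefficients and $\|f-g\|_k<\delta$.

With $U$ ranging over the neighborhoods of $f$ in $\mathcal F^\infty$, define

$$v^-(f)=\sup_U\,\inf_U v,\qquad v^+(f)=\inf_U\,\sup_U v.$$

The instance is *well-posed* if $v^-(f)=v^+(f)$, that is, if $v$ is continuous at $f$.

An algorithm is *sound* if it accesses the data only through the oracle and its bounds on $v$ hold for all smooth data consistent with the answers. These data form a neighborhood of $f$. Every sound algorithm therefore satisfies

$$\mathrm{LBD}\le v^-(f)\le v(f)\le v^+(f)\le\mathrm{UBD}.\tag{1}$$

A set $\Delta$ of data has *codimension at least $c$* if the following holds for all sufficiently large $d$. For every jointly smooth family $(f_\tau)_{\tau\in I^{c-1}}$ and almost every $p\in P_d$, no member $f_\tau+p$ lies in $\Delta$. This property is preserved by finite unions. A set has *infinite codimension* if it has the property for every $c$.

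### 2.2 Polynomial right-hand sides

**Theorem 1** *Given a formula $\varphi$ with free variables $x\in I^m$, $m\ge0$, and an integer $c\ge1$, one can compute integers $d,k,K$ and a description of a closed set $\Delta_c\subset\mathcal F^k$ of codimension at least $c$ with the following property. Put*

$$R(\delta)=\{p\in P_d:\ \|p\|_k\le K\delta\}.$$

*Suppose that $f,g\in\mathcal F^k$, $\delta>0$, $\|f-g\|_k\le\delta$, and*

$$(g+R(\delta))\cap\Delta_c=\emptyset.\tag{T}$$

*Then $f\notin\Delta_c$, and for every $x$ there is $p\in R(\delta)$ such that*

$$\varphi(f,x)\iff\varphi(g+p,x).$$

*Condition (T) is decidable for rational polynomial $g$ and rational $\delta$. The integers $d,k$ are nondecreasing in $c$, and $\Delta_{c+1}\subset\Delta_c$.*

The proof is in Section 2.5. The set $\Delta_\infty=\mathcal F^\infty\cap\bigcap_c\Delta_c$ has infinite codimension. If $g$ is smooth and lies outside it, then (T) holds for some $c$ and all small $\delta$, because $\Delta_c$ is closed.

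**Corollary 1** *A sentence that is true for all polynomial data with real coefficients is true for all smooth data outside its set $\Delta_\infty$.*

*Proof* If $f\notin\Delta_c$, choose $\delta$ small and a polynomial $g$ within $\delta$ of $f$. Then (T) holds, and every $g+p$ is polynomial. ∎

### 2.3 Lower and upper bound

Apply Theorem 1 to the formula

$$[b=0\wedge\varphi(f,x)]\ \vee\ [b=1\wedge v(f)=2x_1]\tag{2}$$

in the variables $(b,x)$. In this subsection and the next, $d,k,K$ and $\Delta_c$ refer to (2). Under the hypotheses of the theorem, the choice $b=1$, $x_1=v(f)/2$ gives

$$v(f)=v(g+p)\quad\text{for some }p\in R(\delta).\tag{3}$$

This yields the bounds

$$\mathrm{LBD}=\inf_{p\in R(\delta)}v(g+p),\qquad \mathrm{UBD}=\sup_{p\in R(\delta)}v(g+p).\tag{4}$$

The choice $b=0$ gives a restriction of the feasible set:

$$M^{\rm res}:=\bigcap_{p\in R(\delta)}M(g+p)\ \subset\ M(f).\tag{5}$$

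The upper bound remains useful when $M^{\rm res}$ is empty, as happens when the solution of an equation moves with the data.

### 2.4 Main algorithm

**Algorithm 1** The input is the formula, the oracle and a rational tolerance $\varepsilon>0$.

1. For $i=1,2,\dots$ and $c=1,\dots,i$, set $\delta=2^{-i}$, request $g$ in the norm belonging to $c$, and test (T). At the first success, fix $c$ and go to Step 2.
2. If (T) holds, compute (4) and (5), and terminate if $\mathrm{UBD}-\mathrm{LBD}\le\varepsilon$.
3. Halve $\delta$, request a new $g$, and return to Step 2.

**Theorem 2** *Under Assumption 1, Algorithm 1 is sound and always gives $M^{\rm res}\subset M(f)$. For each formula there is a set $\mathcal E\subset\mathcal F^\infty$ of infinite codimension such that the following hold for every $f\notin\mathcal E$.*

*(a) Step 1 ends. If Steps 2 and 3 are continued indefinitely, there are $C,\beta>0$ such that, for all small $\delta$, (T) holds and*

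$$\mathrm{LBD}\ge v^-(f)-C\delta^\beta,\qquad \mathrm{UBD}\le v^+(f)+C\delta^\beta.$$

*Every point that is feasible for all smooth data near $f$ eventually belongs to $M^{\rm res}$.*

*(b) The following are equivalent.*

1. *The instance is well-posed.*
2. *For every $d$, the function $p\mapsto v(f+p)$ on $P_d$ is continuous at zero.*
3. *For some $k$ and $C,\beta>0$, all $f'$ near $f$ in $\mathcal F^k$ satisfy $|v(f')-v(f)|\le C\|f'-f\|_k^\beta$.*
4. *Algorithm 1 terminates for every $\varepsilon$, after $O(\log(1/\varepsilon))$ iterations as $\varepsilon\to0$.*
5. *Some sound algorithm reaches a gap of at most $\varepsilon$ for every $\varepsilon$.*

*All constants may depend on $f$.*

*Proof* **Validity.** Soundness and feasibility follow from (3) and (5).

**The exceptional set.** Given $c$ and the corresponding $d$, put

$$o(\rho)=\sup_{|p|\le\rho}v(f+p)-\inf_{|p|\le\rho}v(f+p),\qquad\omega(\rho)=o(\rho)-o(0+),$$

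where $p\in P_d$. The function $\omega$ is nonnegative and nondecreasing, and it tends to zero as $\rho\downarrow0$. After rescaling variables, the following statement is a sentence $\sigma_c$:

$$\exists\alpha\in(0,1)\ \exists\rho_0>0\ \forall\rho\in(0,\rho_0]:\quad\omega(\rho/2)\le\alpha\,\omega(\rho).$$

For polynomial data, $\omega$ is semialgebraic. It therefore vanishes near zero or is asymptotic to $a\rho^\gamma$ with $a,\gamma>0$. In both cases $\sigma_c$ holds. By Corollary 1, it holds outside a set $\mathcal E_c$ of infinite codimension.

With $\Delta_0=\mathcal F^\infty$, set

$$\mathcal E=\Delta_\infty\cup\bigcup_{c\ge1}(\Delta_{c-1}\cap\mathcal E_c).$$

For each $c$, this set lies in $\Delta_c\cup\mathcal E_1\cup\dots\cup\mathcal E_c$. Hence it has infinite codimension.

**Convergence of the bounds.** Let $f\notin\mathcal E$, and let $c$ be least with $f\notin\Delta_c$. Then $\sigma_c$ holds at $f$, so $\omega(\rho)=O(\rho^\beta)$ with $\beta=\log_2(1/\alpha)$.

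Apply (3) with $f$ as the center. For every $f'$ near $f$ in $\mathcal F^k$, there is $p\in P_d$ with

$$v(f')=v(f+p),\qquad\|p\|_k\le K\|f'-f\|_k.$$

Consequently $v^-(f)$ and $v^+(f)$ are the limits, as $\rho\downarrow0$, of the infimum and supremum in $o(\rho)$. It follows that

$$v^-(f)-C\|f'-f\|_k^\beta\le v(f')\le v^+(f)+C\|f'-f\|_k^\beta.\tag{6}$$

Since $\Delta_c$ is closed, Step 1 ends, say with the index $c'$. Theorem 1 gives $f\notin\Delta_{c'}$. Thus $c'\ge c$, and (T) holds for all small $\delta$. All data in (4) lie within $O(\delta)$ of $f$ in $\mathcal F^k$, so (6) gives the stated rates.

Suppose $x$ is feasible for all smooth data near $f$. Then it is feasible for $f+p$ whenever $p\in P_d$ is small. By Theorem 1 it is feasible throughout an $\mathcal F^k$-neighborhood of $f$, and hence eventually lies in $M^{\rm res}$.

**Equivalences.** Clearly $3\Rightarrow1\Rightarrow2$. Since $v^\pm(f)$ are limits along $P_d$, we have $2\Rightarrow1$. Estimate (6) gives $1\Rightarrow3$, and (a) gives $1\Rightarrow4$. Soundness gives $4\Rightarrow5$, and (1) gives $5\Rightarrow1$. ∎

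### 2.5 Proof of Theorem 1

We deform $f$ toward $g$. Whenever the deformation meets a degeneracy, we freeze finitely many interpolation conditions that preserve it. Each such event raises the codimension, so the number of events is bounded. At the end, the remaining difference from $g$ is an interpolation polynomial.

We use the following facts about semialgebraic sets [18,19]. Quantifier elimination is effective. Closure preserves dimension. If $\dim W\le D$, the relative boundary of any semialgebraic subset of $W$ has dimension less than $D$. So does the set of points at which $W$ is not a $D$-dimensional $C^1$ submanifold. These sets, and tangent spaces, are computable by quantifier elimination. The empty set has dimension $-\infty$.

**Interpolation.** For $z\in I^q$ and $s\ge1$, let $H_z^sf\in P_{sq}$ be the tensor-product Hermite interpolant. In each variable, its nodes are $z_1,\dots,z_q$, each listed $s$ times. The nodes may coincide.

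Each construction below uses finitely many pairs $(s,q)$. We write $\mathcal F=\mathcal F^k$, where $k\ge nsq$ for all of them. The semialgebraic sets constructed do not depend on $k$. We need three properties.

- **(H1)** $H_z^s$ is a linear projection onto $P_{sq}$. Its norm on $\mathcal F$ has a computable bound independent of $z$, and $(f,z)\mapsto H_z^sf$ is $C^1$.
- **(H2)** If $z'$ is a sublist of $z$ and $s'\le s$, then $H_{z'}^{s'}H_z^s=H_{z'}^{s'}$. For $p$ of bounded degree, $H_z^sp$ is polynomial in $(z,p)$.
- **(H3)** The derivative $\partial_z(H_z^sf)$ is a polynomial function of $(z,H_z^{s+1}f)$.

These follow from the Newton form of the interpolant. A divided difference of order $a$ is an integral of the $a$th derivative over a simplex [20], which gives the bound and smoothness in (H1). Uniqueness of interpolation and division by a monic polynomial give (H2). Differentiating a divided difference with respect to a node repeats that node once more, which gives (H3). To differentiate at the boundary of $I^q$, we use a fixed bounded linear extension of the data to larger boxes.

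**Basic sets.** A set $A\subset\mathcal F\times I^q$ is *basic of order $s$* if

$$A=\{(f,z):\ (z,H_z^sf)\in W\}$$

for a semialgebraic set $W\subset I^q\times P_{sq}$ defined over $\mathbb Q$. Define

$$\dim A=\dim W-\dim P_{sq}.$$

This number may be negative. The map $(f,z)\mapsto(z,H_z^sf)$ is an open surjection and a submersion. Closure and relative openness can therefore be read off from $W$.

By (H2), raising the order replaces $W$ by its preimage under a surjection with affine fibers of constant dimension. This leaves $\dim A$ unchanged. Likewise,

$$\dim(A\times I)=\dim A+1,\qquad\dim(A\times\{0\})=\dim A.$$

Basic sets are preserved by Boolean operations, closure and permutations of the variables. Every quantifier-free formula defines one, because $H_z^1f$ agrees with $f$ on the grid of nodes.

Given a bound $\dim A\le j$, let $A^\circ$ correspond to the points where $W$ is a $C^1$ submanifold of dimension $j+\dim P_{sq}$. Then $A^\circ$ is basic and open in $A$, and $\dim(A\setminus A^\circ)\le j-1$. It is a $C^1$ submanifold of $\mathcal F\times\mathbb R^q$ of codimension $q-j$. It is nonempty if $\dim A=j$.

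Throughout, $\pi$ denotes a projection that forgets added variables. It maps closed sets to closed sets, since those variables range over a compact cube.

**Lemma 1** *If $A$ is basic and $\dim A\le-c$, its projection to $\mathcal F$ has codimension at least $c$.*

*Proof* Consider a family $(f_\tau)_{\tau\in I^{c-1}}$. If $p\in P_{sq}$ and $(f_\tau+p,z)\in A$, then $p=w-H_z^sf_\tau$ for some $(z,w)\in W$. These $p$ lie in a locally Lipschitz image of $W\times I^{c-1}$, which has dimension less than $\dim P_{sq}$. They form a null set. Fubini's theorem extends this to $P_d$ for $d\ge sq$. ∎

**Lemma 2** *Let $A\subset\mathcal F\times I^q$ and $B\subset A\times I^r$ be closed basic sets of dimension at most $j$. One can compute a closed basic set $B'\subset B$ of dimension at most $j-1$, and a basic set $E$ open in $B$, such that:*

1. *near each point of $E$, the projection from $B$ is a $C^1$ diffeomorphism onto an open subset of $A^\circ$;*
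2. *for $a\in A^\circ\setminus\pi(B')$, the fiber $B_a$ is finite and contained in $E$.*

*Proof* Write $w$ for the added variables. For $b\in B^\circ$, let $L(b)\subset\mathbb R^r$ be the kernel of $d\pi$ on the tangent space at $b$. Record its dimension, and which coordinate functionals $w_i$ vanish on it. By (H3), this record partitions $B^\circ$ into finitely many basic sets.

Let $B''$ be the part of $B^\circ$ where the record is locally constant. Then $B'=B\setminus B''$ is closed and basic, of dimension at most $j-1$. Put

$$E=\{b\in B'':\ L(b)=0,\ \pi(b)\in A^\circ\}.$$

At $b\in E$, the tangent space of $B^\circ$ has codimension $q+r-j$ and meets $\{0\}\times\mathbb R^r$ trivially. Its image under $d\pi$ has codimension $q-j$ and lies in the tangent space of $A^\circ$. These two spaces are therefore equal. The inverse function theorem gives the first assertion.

Now let $a\in A^\circ\setminus\pi(B')$. The fiber $B_a$ is compact and lies in $B''$. Near any of its points, $\pi|_{B^\circ}$ is a $C^1$ Fredholm map whose kernel has constant dimension. In suitable coordinates it has the form $(u,t)\mapsto(u,h(u,t))$, with $t$ in a space of that dimension. Constancy of the kernel dimension forces $\partial_th=0$. Thus $B_a$ is locally a manifold with tangent spaces $L(b)$.

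For each $i$, the points of $B_a$ where $w_i$ does not vanish on $L(b)$ form an open and compact subset. If this subset were nonempty, $w_i$ would attain a maximum on it at a point where its differential is nonzero. This is impossible, so $L=0$ on $B_a$. Hence $B_a\subset E$, and this compact discrete set is finite. ∎

**Proposition 1** *Let $A\subset\mathcal F\times I^q$ be closed and basic with $\dim A\le j$, where $j\in\mathbb Z$. Let $\theta$ be a formula whose free variables are among the $q$ coordinates. One can compute $r$ and a closed basic set $N\subset A\times I^r$ with $\dim N\le j-1$ such that the truth value of $\theta$ is locally constant on $A\setminus\pi(N)$.*

*If $\theta$ is $\exists y\,\psi$ or $\forall y\,\psi$, then $N$ can be chosen with a further property. For each $a\in A\setminus\pi(N)$ and all but finitely many $y$, the truth value of $\psi$ is constant near $(a,y)$ in $A\times I$.*

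*Proof* Use induction on the number of quantifiers in prenex form, simultaneously for all $A$, $q$ and $j$. If there are none, take the relative boundary in $A$ of the truth set.

By negation, it remains to treat $\theta=\exists y\,\psi$. Apply the induction hypothesis to $\psi$ on $A\times I$. This gives a closed basic set $B\subset A\times I\times I^r$ of dimension at most $j$, outside whose projection $\psi$ is locally constant. Enlarge $B$ by $A\times\{0,1\}\times\{0\}^r$. Let $B'$ and $E$ be given by Lemma 2, and define the basic set

$$G=\{(a,y,w,y',w',u):\ (a,y,w)\in E,\ (a,y',w')\in E,\ 2u=y+y'\}.$$

Locally, $G$ is the graph of a $C^1$ map on an open subset of $A^\circ$. It is thus a submanifold of codimension $(q-j)+(2r+3)$. If $G$ is nonempty, it also has a nonempty open part that is a submanifold of codimension $q+2r+3-\dim G$. Hence $\dim G\le j$.

Apply the induction hypothesis again, to $\psi(a,u)$ on the closure of $G$. Call the resulting set $N_1$. Let $N$ be the union of $A\setminus A^\circ$, $B'$ and $N_1$, padded with zero coordinates as necessary. It is closed and basic, of dimension at most $j-1$.

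Fix $a\in A\setminus\pi(N)$. The fiber $B_a$ is finite, which proves the further property. Each of its points extends to a continuous local section $(y_i(a'),w_i(a'))$ of $E$. Since $B$ is closed and the cube is compact, these sections exhaust $B_{a'}$ for all $a'\in A$ near $a$.

The numbers $y_i(a')$ include $0$ and $1$, and $\psi(a',\cdot)$ is constant between consecutive ones. Therefore

$$\theta(a')\iff\bigvee_{i,l}\psi\Big(a',\frac{y_i(a')+y_l(a')}2\Big),$$

where $i=l$ is allowed. Each term is evaluated along a continuous map into $G$ whose value at $a$ avoids the projection of $N_1$. Each term is consequently constant near $a$. ∎

The next lemma replaces arbitrary approximating functions by polynomial shifts. For a formula $\varphi$, put $S_x=\{f\in\mathcal F:\varphi(f,x)\}$.

**Lemma 3** *Let $A\subset\mathcal F\times I^q$ be closed and basic of order $s$, with $\dim A\le j$. Let $x$ denote the first $m$ coordinates of $z\in I^q$. One can compute $r$ and a closed basic set $A^+\subset A\times I^r$ with $\dim A^+\le j-1$ such that, for $(f,z)\in A\setminus\pi(A^+)$:*

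1. *the condition $f\in\overline{S_x}$ is locally constant in $A$;*
2. *if it holds, there are arbitrarily small $p\in P_{sq}$ with $f+p\in S_x$.*

*Proof* Rescaling the coefficients of $p$ to variables in $I$ gives formulas

$$\chi(f,z,\rho):\quad\exists p\in P_{sq}\ \big[|p|\le\rho\wedge\varphi(f+p,x)\big],$$

$$\theta(f,z):\quad\forall\rho\ \big[\rho=0\vee\chi(f,z,\rho)\big].$$

Let $A^+$ be the set given by Proposition 1 for $\theta$. It suffices to prove that $\theta(f,z)$ is equivalent to $f\in\overline{S_x}$ on $A\setminus\pi(A^+)$. Clearly $\theta$ implies membership.

Suppose that $\theta(f,z)$ is false. Then $\chi(f,z,\rho)$ is false for all small $\rho>0$. By the further property in Proposition 1, we can fix such a $\rho$ for which $\chi(\cdot,\rho)$ is false on a neighborhood of $(f,z)$ in $A$.

Assume that $f^\nu\to f$ with $f^\nu\in S_x$. Put $p^\nu=H_z^s(f^\nu-f)$. Then $p^\nu\to0$ and

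$$H_z^s(f^\nu-p^\nu)=H_z^sf.$$

Thus $(f^\nu-p^\nu,z)$ lies in $A$ and tends to $(f,z)$. For large $\nu$, the polynomial $p^\nu$ shows that $\chi(f^\nu-p^\nu,z,\rho)$ is true. This is a contradiction. ∎

The space $P_{sq}$ is determined by $A$ before $A^+$ is constructed. This order allows the lemma to be iterated.

*Proof of Theorem 1* It suffices to find $p$ with $\varphi(g+p,x)$ whenever $\varphi(f,x)$ holds. The equivalence follows by applying this assertion to $[b=1\wedge\varphi]\vee[b=0\wedge\neg\varphi]$, with one more free variable.

**Construction.** Put $A_0=\mathcal F\times I^m$ and $A_{i+1}=A_i^+$. Then $\dim A_i\le m-i$. Let $\Delta_c$ be the projection of $A_{m+c}$ to $\mathcal F$. These sets are closed and nested, and Lemma 1 gives their codimension.

Let $d$ be the largest product $sq$ used in constructing $A_0,\dots,A_{m+c}$, and put $k=nd$. Let the integer $\kappa\ge1$ bound the norms of the interpolation operators of these sets. Set $K=2\kappa^{m+c+1}$. For rational polynomial $g$ and rational $\delta$, (T) is a sentence about the real field by (H2), so it is decidable.

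Write $H$ for the interpolation operator of the set under consideration. If $(f,z)\in A_{m+c}$, then also $(g+H_z(f-g),z)\in A_{m+c}$, contrary to (T). Hence $f\notin\Delta_c$.

**Deformation.** Suppose that $f\in S_x$. We construct pairs satisfying

$$(f^i,z^i)\in A_i,\qquad f^i\in\overline{S_x},\qquad\|f^i-g\|_k\le\kappa^i\delta,\tag{7}$$

where $z^i$ begins with $x$. Start with $(f^0,z^0)=(f,x)$.

Given (7) with $i\le m+c$, put $p^i=H_{z^i}(f^i-g)$. The interpolant at $z^i$ is constant on the segment from $f^i$ to $g+p^i$. Paired with $z^i$, this segment therefore lies in $A_i$. It also stays within $\kappa^{i+1}\delta$ of $g$. Applying (T) to its endpoint shows that $i<m+c$.

If the segment avoids $\pi(A_{i+1})$, the first part of Lemma 3 gives $g+p^i\in\overline{S_x}$. The second part gives an arbitrarily small $p'\in P_d$ with $g+p^i+p'\in S_x$. We can choose it so that $p^i+p'\in R(\delta)$, and the proof is complete.

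Otherwise, let $f^{i+1}$ be the first point at which the segment meets the closed set $\pi(A_{i+1})$. It equals $f^i$ or is a limit of earlier points, which lie in $\overline{S_x}$ by Lemma 3. In either case it lies in $\overline{S_x}$. Extend $z^i$ to $z^{i+1}$ with $(f^{i+1},z^{i+1})\in A_{i+1}$. Then (7) holds for $i+1$.

The index cannot reach $m+c$, so the first alternative eventually occurs. ∎

## 3 Implementation

Once $c$ is fixed, (T), (4) and (5) are quantifier elimination problems in a fixed number of variables. Their cost is polynomial in $\log(1/\delta)$ and the dense encoding size of $g$ [19]. Data that are analytic near their boxes have approximations of size polynomial in $\log(1/\delta)$. If the oracle supplies these, every well-posed analytic instance outside $\mathcal E$ is solved in time polynomial in $\log(1/\varepsilon)$, apart from the oracle's work. The polynomial depends on the instance, and the constructed values of $d,k,K$ are far too large for practical use.

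For rational polynomial data outside $\Delta_\infty$, Step 1 and quantifier elimination compute $v^-$ and $v^+$ exactly. They thus decide well-posedness under all smooth perturbations. For $D\ge d$, the set $\Delta_c\cap P_D$ has codimension at least $c$ in $P_D$. Indeed, it is the projection of $A_{m+c}\cap(P_D\times I^q)$, a semialgebraic set of dimension at most $\dim P_D-c$.

The exceptional sets are not claimed to be minimal. A particular symmetric or low-degree instance may belong to them. Soundness holds there, but termination is not guaranteed.

## 4 Examples

**Example 1: the degree must grow with $c$.** Consider the GSIP with a lower-level equation

$$\min x\quad\text{s.t.}\quad \tfrac12-x\le0\quad\forall y\in I:\ f_1(y)=0,\ f_2(y)\le0.$$

Its value is $1/2$ if the lower-level system is solvable, and $0$ otherwise.

Let $N\ge2$. Let $\{f_2\le0\}$ consist of disjoint intervals $J_1<\dots<J_N$, with $f_2<0$ at their midpoints $y_i$. Let $f_1=(-1)^i(y-y_i)^2$ near $J_i$.

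A small shift $p$ can remove all solutions only if $(-1)^ip_1(y_i)>0$ for every $i$. This requires degree at least $N-1$. Conversely, a small polynomial of degree $N-1$ with sign $(-1)^i$ near $J_i$ removes them. Thus $v$ is locally constant along $P_{N-1}$, although the instance is ill-posed.

The same holds for all $C^2$-close data whose $N$ local extreme values of $f_1$ vanish. Adding the Lagrange polynomials for the $y_i$, with small coefficients, gives an $N$-parameter family. By the implicit function theorem, every small polynomial translate of this family contains such an instance. One of these instances therefore lies outside $\Delta_{N+1}$. Equation (3) then forces $d\ge N$ for $c=N+1$.

**Example 2: derivatives are needed.** A leader minimizes $x$ subject to the existence of an optimal response. The follower minimizes $f(x,y)$ over $(1/2,1]$, a nonclosed set of the kind produced by a GSIP constraint.

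For data $C^2$-close to $f=(y-x)^2$, a response exists exactly when $\partial_yf(x,1/2)<0$. The instance is thus well-posed, with value $1/2$. Now replace $f$ by $(h(y)-x)^2$, where $h$ is smooth, uniformly close to the identity and constant near $1/2$. A response then exists for every $x$, and the value drops to zero. Error bounds on function values alone cannot close the gap.

**Example 3: an exceptional set is unavoidable.** By the Davis–Putnam–Robinson–Matiyasevich theorem [21], there is an integer polynomial $Q$ such that

$$D=\{e\in\mathbb N:\ \exists a\in\mathbb N^l,\ Q(e,a)=0\}$$

has a complement that is not recursively enumerable. Consider the sentence asserting the existence of $h\in(0,1]$ and $u_0,\dots,u_l\in I$ such that:

- $f_1(0)=0$, and $f_1$ has no zero in $(0,h)$;
- $f_1(y)=0\iff f_1(y+h)=0$ for all $y\le1-h$;
- $f_1(u_i)=0$ for all $i$;
- $|u_0/h-f_2(0)|<1/2$ and $Q(u_0/h,\dots,u_l/h)=0$.

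The first two conditions say that the zero set of $f_1$ is $h\mathbb Z\cap I$. Use this sentence as the only constraint in (HP), and take the constant data $(0,e)$. Their value is $2$.

If $e\notin D$, the sentence is false for all nearby data, so the instance is well-posed. If $e\in D$, it is true for $(\eta\sin(\pi y/h),e)$, for a suitable $h$ and every $\eta>0$. In that case $v^-=0$ and $v^+=2$.

By (1), a sound algorithm that reached a gap of at most $1$ on every well-posed instance would enumerate the complement of $D$. No such algorithm exists, even for this one formula and constant data.

## 5 Conclusions

Restriction of the right-hand side extends to smooth programs with arbitrary quantifier structure when constants are replaced by polynomials. Outside a set of infinite codimension, continuity of the optimal value, pointwise Hölder stability and certified solvability are equivalent. In general the degree must depend on the instance, and the exceptional set cannot be removed.

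For ordinary GSIPs, the approach of [1] remains preferable, since it needs only continuous data and no exceptional set. It remains open to find small degree bounds and intrinsic descriptions of the exceptional set for particular multilevel classes.

## Appendix: Relation to the assumptions for GSIP

Consider a GSIP with independent data $f^U,g^U,g^L$ and objective values in $(0,1)$. Put

$$\Gamma(x)=\max_y\min\{g^U(x,y),\ \min_j(-g_j^L(x,y))\}.$$

The feasible set lies between $\{\Gamma<0\}$, the set of GSIP-Slater points, and $\{\Gamma\le0\}$, the relaxation used in [1].

A perturbation of uniform size $\delta$ changes $\Gamma$ and $f^U$ by at most $\delta$. By compactness, $v^-$ is therefore at least the relaxed value. Slater points stay feasible, so $v^+$ is at most the infimum over them. Constant shifts replace $\Gamma$ by $\Gamma-\delta$ or $\Gamma+\delta$, which gives the reverse inequalities. With our convention for empty sets,

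$$v^-=\inf\{f^U(x):\Gamma(x)\le0\},\qquad v^+=\inf\{f^U(x):\Gamma(x)<0\}.$$

Assumption 2 of [1] thus states that $v=v^-$. Its Assumption 3, required for every tolerance, states that $v=v^+$. Together they are equivalent to well-posedness.
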